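# Separating Transitivity from Latent Homophily in a Single Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the triangle coefficient of a dense exponential random graph model whose edges are also driven by unobserved homophily. The data are one graph on $n$ vertices, and the homophily is an unknown bounded matrix of effective rank at most $k$. We construct a debiased pseudo-profile likelihood estimator with error $O(k/\sqrt n)$, and prove that this is minimax optimal up to a factor $\log^3 n$. For bounded $k$, the minimax rate is exactly $n^{-1/2}$. Thus one snapshot separates transitivity from homophily when $k=o(\sqrt n)$, and cannot do so uniformly when $k\ge\sqrt n\log^3 n$. The estimator does not need to know $k$, and its guarantee requires neither weak dependence nor strong latent factors.

## 1 Introduction

Two people with many common friends are more likely to be friends themselves. One explanation is *transitivity*: the common friends raise the value of the link. Another is *latent homophily*: all of these people are alike in ways that the analyst does not see. The explanations have different consequences, since an intervention on some links spreads to other links only under the first.

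Telling them apart is a long-standing problem in network analysis (Graham, 2016; Peixoto, 2022). Dano et al. (2026) allow arbitrary homophily, but use four snapshots of the network. With one snapshot, some restriction on the homophily is necessary. The available positive results restrict the unobserved part to degree effects (Pelican and Graham, 2022; Gao et al., 2026). In exponential random graph models (ERGMs), the problem is delicate even without homophily, because different positive triangle coefficients can produce the same graph limit (Chatterjee and Diaconis, 2013).

This paper asks: ***how much unobserved homophily can be tolerated when transitivity is estimated from one network?*** For dense ERGMs, the answer is about $\sqrt n$ latent dimensions.

The starting point is the pseudo-profile likelihood (PPL) of Geng, Yan, Kolar and Koyejo (2019). They consider independent samples from a Gaussian graphical model with an observed confounder. They read the pseudo likelihood as a partially linear regression, estimate the nuisance as a function of the target parameter, and substitute that estimate back. We apply this principle to one sample, with the edges as variables and with unobserved confounders. Their kernel smoother is replaced by a spectral one, and a debiasing step is added.

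**Main Contributions**

- We estimate the triangle coefficient at rate $k/\sqrt n$, at every temperature. To our knowledge, this is the first consistency result for transitivity under latent homophily from one snapshot. It covers block models, inner product models and latent distance models, each with degree heterogeneity.
- We prove a lower bound of order $\min\{1,(1+k/\log^3n)/\sqrt n\}$ for all estimators. This gives the exact rate for bounded $k$, and locates the consistency threshold up to a logarithmic factor.

## 2 Modeling

Let $A$ be the adjacency matrix of a simple graph on $[n]$, with degrees $d_i$. Let $N_\wedge(A)=\sum_i\binom{d_i}2$ and $N_\triangle(A)$ count its two-stars and triangles. We observe one draw from

$$
\mathrm P_{\theta,\gamma,H}(A)\propto\exp\Big\{\sum_{i<j}H_{ij}A_{ij}+\frac\gamma nN_\wedge(A)+\frac\theta nN_\triangle(A)\Big\}. \tag{1}
$$

The *target* is $\theta$. The scalar $\gamma$ and the symmetric matrix $H$ are the *nuisance*. For constant $H$, this is the triad model of Frank and Strauss (1986) in its dense scaling. For $\theta=\gamma=0$, it includes the latent space models of Hoff et al. (2002).

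We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the operator, Frobenius, nuclear and largest-entry norms. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$. Scalar functions act on matrices entrywise, $\circ$ is the entrywise product, and $\sigma(x)=1/(1+e^{-x})$.

We measure the complexity of the homophily by the *effective rank*

$$
\rho(M):=\sum_i\min\{1,\ s_i(M)/\sqrt n\}.
$$

The threshold $\sqrt n$, which is the spectral size of the edge noise, is used for matrices of every shape. Clearly $\rho(M)\le\operatorname{rank}M$.

## 3 Pseudo-Profile Likelihood Method

The method uses a bound $B\ge1$ on the parameters and four constants $\varepsilon,\eta,\lambda,\mu$ that depend only on $B$.

### 3.1 Pseudo Likelihood

Fix a partition $[n]=I\cup J\cup K$ with $|I|=|J|=m:=\lfloor\varepsilon n\rfloor$ and $|K|=N:=n-2m$, where $\varepsilon\le1/4$. Put $Y=A_{IJ}$, $U=A_{IK}$ and $V=A_{KJ}$. The normalized numbers of common friends between $I$ and $J$ form the matrix

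$$
X:=\frac{(A^2)_{IJ}}n=\frac{UV+A_{II}Y+YA_{JJ}}n. \tag{2}
$$

**Lemma 1.** *Given all other edges, $Y_{ij}$ is Bernoulli with mean $\sigma(L_{ij})$, where*

$$
L=\theta X+\Gamma,\qquad \Gamma_{ij}=H_{ij}+\gamma(d_i+d_j-2Y_{ij})/n.
$$

*Under the assumptions of Section 4.1, $\|L\|_\infty\le4B$ and $\rho(\Gamma)\le k+2+2B$.*

The pseudo likelihood of the block is therefore that of a partially linear logistic regression. Its negative logarithm at a candidate log-odds matrix $M$ is

$$
\ell(M)=\sum_{i\in I,\,j\in J}\big\{\log(1+e^{M_{ij}})-Y_{ij}M_{ij}\big\}.
$$

### 3.2 Pseudo Profile Likelihood

For each $t$ in the grid $\mathcal T=[-B,B]\cap n^{-1}\mathbb Z$, estimate the nuisance by the convex program

$$
\hat\Gamma(t)\in\operatorname*{arg\,min}_{M:\ \|tX+M\|_\infty\le4B}\ \ell(tX+M)+\lambda\sqrt n\,\|M\|_*. \tag{3}
$$

**Definition 1 (PPL).** The penalized negative log PPL is

$$
\ell_{PPL}(t)=\ell\big(tX+\hat\Gamma(t)\big)+\mu n\,\rho\big(\hat\Gamma(t)\big).
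$$

Let $\hat t$ minimize it over $\mathcal T$, and put $\hat\Gamma=\hat\Gamma(\hat t)$ and $\hat L=\hat tX+\hat\Gamma$.

We will show that $\|\hat L-L\|_F^2=O_P(kn)$. This alone does not make $\hat t$ consistent. The nuisance can absorb the leading singular directions of $X$, and the rest of $X$ may have squared Frobenius norm only of order $n$. A correction is needed.

### 3.3 The Debiased Estimator

Let $r=\lfloor\eta m\rfloor$. Let $Q_1$ be the orthogonal projection that removes the span of the top $r$ left singular vectors of $U$ and the top $r$ singular vectors of $A_{II}$. Let $Q_2$ remove the top $r$ singular vectors of $A_{JJ}$. Define

$$
\mathcal W=\{W\in\mathbb R^{I\times J}:\ W=Q_1WQ_2,\ \|W\|_\infty\le1,\ \|W\|\le\sqrt m\},
\qquad F\in\operatorname*{arg\,max}_{W\in\mathcal W}\langle UV,W\rangle .
$$

The weight matrix $F$ is computed without using $Y$. Its operator norm bound limits the first-order effect of the nuisance error, and its entrywise bound limits the second-order effect. With $\psi(y,x)=(y-\sigma(x))/\sigma'(x)$, set

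$$
\tilde\theta=\hat t+\frac{\langle\psi(Y,\hat L),F\rangle}{\langle X,F\rangle}, \tag{4}
$$

taking $\tilde\theta=\hat t$ if the denominator vanishes. The estimator $\hat\theta$ is the point of $[-B,B]$ nearest to $\tilde\theta$. It is computed from $O(n)$ convex programs and singular value decompositions.

## 4 Minimax Rate of the Debiased Estimator

### 4.1 Assumptions

**Assumption 1.** $|\theta|\le B$, $|\gamma|\le B$, and $|H_{ij}|\le B$ for $i\ne j$, where $B\ge1$ is known.

The bound $B$ is arbitrary, so critical and low-temperature models are included.

**Assumption 2.** $\rho(H)\le k$ for an integer $k\ge1$, which need not be known.

The diagonal of $H$ does not enter (1), and may be chosen to make $\rho(H)$ small. Let $\mathcal P_n(k)$ be the set of parameters satisfying both assumptions.

### 4.2 Main Theoretical Results

**Theorem 1.** *There are positive constants $\varepsilon,\eta,\lambda,\mu,c,C$, depending only on $B$, with the following property. For all $n\ge C$, $k\ge1$, $u\ge1$ and $(\theta,\gamma,H)\in\mathcal P_n(k)$,*

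$$
\mathrm P\Big\{|\hat\theta-\theta|>C\,\frac{k+u}{\sqrt n}\Big\}\le Ce^{-u^2}+Ce^{-cn},
\qquad\text{and}\qquad \mathbb E|\hat\theta-\theta|\le\frac{Ck}{\sqrt n}.
$$

**Theorem 2.** *There are absolute constants $c,n_0>0$ such that, for all $n\ge n_0$ and $k\ge2$,*

$$
\inf_{\check\theta}\ \sup_{\mathcal P_n(k)}\mathbb E|\check\theta-\theta|\ \ge\ c\min\Big\{1,\ \frac1{\sqrt n}+\frac k{\sqrt n\,\log^3n}\Big\}.
$$

*The infimum is over all estimators. The bound holds even if it is known that $\gamma=0$ and $\operatorname{rank}H\le k$.*

For fixed $k\ge2$, the minimax risk therefore has exact order $n^{-1/2}$. Uniformly consistent estimation is possible when $k=o(\sqrt n)$, and impossible when $k\ge\sqrt n\log^3n$. For growing $k$, the two bounds differ by a factor of at most $C\log^3n$. We do not close this gap.

## 5 Related Methods

### 5.1 ERGMs and Single-Sample Estimation

Mukherjee, Sen and Wu (2026) study ordinary pseudo likelihood in the edge–triangle model, where $H$ is constant. They prove consistency, at rate $1/n$, for sufficiently negative $\theta$. They also show that the method is asymptotically ill-conditioned for positive $\theta$ and a nonnegative field. Theorem 1 holds for either sign of $\theta$ and allows order $kn$ nuisance parameters.

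Dagan et al. (2021) and Kandiros et al. (2021) estimate Ising models from one sample, with errors governed by the metric entropy of the parameter class. Here that entropy is of order $kn$, while the information about $\theta$ can be of order $n$. A bound of that type would not give consistency. We borrow from this work the device of conditioning on most variables to make the others weakly dependent.

### 5.2 Network Models with Unobserved Heterogeneity

Graham (2017) and Chen et al. (2021) treat additive and low-rank heterogeneity without a transitivity effect. Pelican and Graham (2022) test for link interdependence in the presence of degree effects and homophily on *observed* types. Gao et al. (2026) study identification with interdependence and individual fixed effects. The last two papers use equilibrium models that differ from (1), and our theorems do not cover those models. Peixoto (2022) separates triadic closure from community structure with a Bayesian generative model, evaluated on simulated and real networks. Dano et al. (2026) leave the pair effects unrestricted and use variation over time.

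### 5.3 Debiasing and Moment Matching

Weights with small operator norm were used by Armstrong, Weidner and Zeleneev (2022) to debias linear panel regressions with exogenous covariates. Equation (4) adapts their idea. Here the link is nonlinear, the covariate depends on the response, and the existence of informative weights must be proved from (1).

That proof uses a Gaussian projection argument from Rothvoss (2017), and a Gaussian decomposition of Ising measures as in Bauerschmidt and Bodineau (2019). The analysis of (3) at a fixed $t$ follows Negahban and Wainwright (2011). The lower bound combines moment matching (Cai and Low, 2011), the expansion of weak spikes in spectral statistics (Onatski et al., 2014), and the Gaussian representation of the two-star term (Mukherjee and Xu, 2023).

## 6 Examples

We report no numerical experiments. Instead, we specialize Theorem 1 to common homophily models.

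**Corollary 1.** *Suppose Assumption 1 holds and $H_{ij}=\alpha_i+\alpha_j+f(z_i,z_j)$. The degree effects $\alpha_i$, the positions $z_i$ and the symmetric function $f$ are unknown, and the positions are arbitrary.*

*(a) If the $z_i$ take at most $k$ values, or if $f$ is a bilinear form on $\mathbb R^k$, then $\mathbb E|\hat\theta-\theta|=O(k/\sqrt n)$.*

*(b) If $z_i\in[0,1]^d$ and $f$ lies in a fixed Hölder ball of smoothness $s>d/2$, then $\mathbb E|\hat\theta-\theta|=O(n^{-(2s-d)/(4s+2d)})$.*

*(c) If $z_i\in[0,1]^d$, and $f$ is a fixed continuous positive semidefinite kernel or a fixed multiple of the Euclidean distance, then $\mathbb E|\hat\theta-\theta|\to0$.*

The same estimator serves all three cases.

## 7 Conclusions and Future Work

One dense network identifies the strength of transitivity in the presence of latent homophily of effective rank $o(\sqrt n)$. Up to logarithms, no larger rank can be allowed. The exact logarithmic factor and the extension to sparse graphs remain open. The constants in our construction are far from optimized, so a practical version is also left to future work.

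# Supplements

Throughout, $n$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend only on $B$ in Supplement B and are absolute in Supplement C. Lemmas 7–10 are collected in Supplement E.

## A Proof of Lemma 1

Adding the edge $ij$ creates $d_i+d_j-2A_{ij}$ two-stars and $(A^2)_{ij}$ triangles. Neither number depends on $A_{ij}$. This gives the formula for $L$. It also shows that the conditional log-odds of *every* edge is at most $B+2B+B$ in absolute value.

The matrix $(d_i+d_j)$ has rank at most two, and $\|Y\|_*\le m^{3/2}$. Lemma 7(b) now gives the bound on $\rho(\Gamma)$. ∎

## B Proof of Theorem 1

We bound the noise, the PPL fit, and the denominator of (4), in that order. Assume $\varepsilon\le1/(4B)$.

### Bound the Noise

Let $\mathcal F$ be generated by the edges outside $Y$, so that $F$ is $\mathcal F$-measurable. Define

$$
E=Y-\sigma(L),\qquad\Psi=\psi(Y,L),\qquad E'=F\circ\big(e^{-(2Y-1)\circ L}-1\big).
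$$

In each of these matrices, entry $e$ has mean zero given all edges other than $e$. For $E'$, this follows from $\sigma(x)e^{-x}+(1-\sigma(x))e^x=1$.

**Lemma 2.** *Let $u\ge1$. With probability at least $1-Ce^{-u^2}-Ce^{-cn}$, we have $|\langle\Psi,F\rangle|\le Cnu$, and both $\Xi\in\{E,E'\}$ have the following properties. First, $\|\Xi\|\le C_0\sqrt n$ with $C_0=C_0(B)$. Second, simultaneously for all matrices $M$ and all $|\delta|\le2B$,*

$$
|\langle\Xi,M+\delta X\rangle|\le C\sqrt{n(\rho(M)+1)}\,\|M+\delta X\|_F+Cn(\rho(M)+u). \tag{5}
$$

*Proof.* Condition on $\mathcal F$. Write $f\sim e$ for distinct entries in the same row or column. Flipping $Y_e$ changes $L_f$ only if $f\sim e$, and then by at most $2B/n$. Since $\sigma'\le1/4$, the influence sums in Lemma 8 are at most $B\varepsilon\le1/2$.

Let $\bar Y=\mathbb E[Y\mid\mathcal F]$, let $\Xi\in\{E,E',\Psi,Y-\bar Y\}$, and let $W$ be $\mathcal F$-measurable. Flipping $Y_e$ changes $\langle\Xi,W\rangle$ by at most $C(|W_e|+n^{-1}\sum_{f\sim e}|W_f|)$. The squares of these bounds sum to at most $C\|W\|_F^2$. By Lemma 8,

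$$
\mathrm P\{|\langle\Xi,W\rangle|>Ct\|W\|_F\mid\mathcal F\}\le2e^{-t^2}\qquad(t>0). \tag{6}
$$

This bounds $\langle\Psi,F\rangle$. Apply (6) to $W=xy^\top$, with $x,y$ ranging over $1/4$-nets of the unit sphere. This gives $\|\Xi\|\le C_0\sqrt n$ with probability at least $1-2e^{-n}$.

To handle the dependence of $X$ on $Y$, write $X=X^\circ+X^\flat$, where

$$
X^\flat=\big(A_{II}(Y-\bar Y)+(Y-\bar Y)A_{JJ}\big)/n .
$$

Then $X^\circ$ is $\mathcal F$-measurable, and $\|X^\flat\|_F\le2m\|Y-\bar Y\|/n\le C\sqrt n$.

Now let $\Xi\in\{E,E'\}$. Since $A$ has zero diagonal, $X^\flat_e$ does not depend on $Y_e$. Hence $\langle\Xi,X^\flat\rangle$ has mean zero. We have $\|X^\flat\|_\infty\le1$, and flipping $Y_e$ changes $X^\flat_f$ only for $f\sim e$, by at most $1/n$. So one flip changes $\langle\Xi,X^\flat\rangle$ by at most $C$. Lemma 8 gives $|\langle\Xi,X^\flat\rangle|\le Cnu$ with probability at least $1-2e^{-u^2}$.

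Let $R_j$ be $X^\circ$ minus its best approximation of rank $j$. By (6), with probability at least $1-2(m+1)e^{-n}$,

$$
|\langle\Xi,R_j\rangle|\le C\sqrt n\,\|R_j\|_F\qquad\text{for all }0\le j\le m .
$$

Work on the intersection of these events. Split $M=M_1+M_2$ as in Lemma 7(a), and put $j=\operatorname{rank}M_1$ and $a=\|M_1+\delta X^\circ\|_F$. Then

$$
a\le\|M+\delta X\|_F+C\sqrt{n(\rho(M)+1)} .
$$

The Eckart–Young theorem gives $\|\delta R_j\|_F\le a$. Thus $M_1+\delta(X^\circ-R_j)$ has rank at most $2j$ and Frobenius norm at most $2a$. It follows that

$$
|\langle\Xi,M_1+\delta X^\circ\rangle|\le 2a\sqrt{2j}\,\|\Xi\|+C\sqrt n\,a\le C\sqrt{n(\rho(M)+1)}\,a .
$$

Adding $|\langle\Xi,M_2\rangle|\le Cn\rho(M)$ and $|\delta\langle\Xi,X^\flat\rangle|\le Cnu$ proves (5). ∎

### Bound the PPL Fit

**Lemma 3.** *Take $\lambda=2C_0$ and $\mu$ large enough. On the event of Lemma 2,*

$$
\|\hat L-L\|_F^2+n\rho(\hat\Gamma-\Gamma)\le Cn(k+u).
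$$

*Proof.* Let $\kappa=\sigma'(4B)/2$. Whenever $\|L+\Delta\|_\infty\le4B$, Taylor's theorem gives

$$
\ell(L+\Delta)-\ell(L)\ge\kappa\|\Delta\|_F^2-\langle E,\Delta\rangle. \tag{7}
$$

Choose $t_*\in\mathcal T$ with $|t_*-\theta|\le1/n$, and put $\Gamma_*=L-t_*X$. This matrix is feasible in (3) at $t_*$. Since $\|X\|_*\le m^{3/2}$, we have $\rho(\Gamma_*)\le\rho(\Gamma)+1\le Ck$. Split $\Gamma_*=M_1+M_2$ as in Lemma 7(a), and let $\Delta_*=\hat\Gamma(t_*)-\Gamma_*$.

Let $\Delta_\perp$ be $\Delta_*$ projected away from the column space of $M_1$ on the left and from its row space on the right. Then $\|M_1+\Delta_\perp\|_*=\|M_1\|_*+\|\Delta_\perp\|_*$. Also $\Delta_*-\Delta_\perp$ has rank at most $Ck$ and Frobenius norm at most $\|\Delta_*\|_F$. The triangle inequality gives

$$
\|\Gamma_*\|_*-\|\Gamma_*+\Delta_*\|_*\le2\|\Delta_*-\Delta_\perp\|_*+2\|M_2\|_*-\|\Delta_*\|_* .
$$

By optimality in (3),

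$$
\ell(L+\Delta_*)-\ell(L)\le C\sqrt{nk}\,\|\Delta_*\|_F+Cnk-\lambda\sqrt n\,\|\Delta_*\|_*. \tag{8}
$$

Combine (7), (8) and $\|E\|\le\lambda\sqrt n/2$. This yields $\|\Delta_*\|_F^2\le Cnk$ and $\|\Delta_*\|_*\le Ck\sqrt n$. Hence the left side of (8) is at most $Cnk$, and $\rho(\hat\Gamma(t_*))\le Ck$. Therefore

$$
\ell_{PPL}(\hat t)\le\ell_{PPL}(t_*)\le\ell(L)+C(1+\mu)nk .
$$

Now put $\Delta=\hat L-L=(\hat\Gamma-\Gamma)+(\hat t-\theta)X$. By (7), (5) and $\rho(\hat\Gamma-\Gamma)\le\rho(\hat\Gamma)+Ck$,

$$
\kappa\|\Delta\|_F^2+\mu n\rho(\hat\Gamma)\le\frac\kappa2\|\Delta\|_F^2+C_1n\big(\rho(\hat\Gamma)+k+u\big)+C(1+\mu)nk,
$$

where $C_1$ does not depend on $\mu$. Take $\mu=C_1+1$. ∎

### Bound the Denominator

Since $s_{r+1}(M)^2\le\|M\|_F^2/(r+1)$, we always have

$$
\|Q_1U\|\le\sqrt{n/\eta},\qquad\|Q_1A_{II}\|\le\sqrt{m/\eta},\qquad\|A_{JJ}Q_2\|\le\sqrt{m/\eta}. \tag{9}
$$

Define the seminorm $h(Z)=\max_{W\in\mathcal W}\langle Z,W\rangle$. It satisfies $h(Z)=h(Q_1ZQ_2)$, $h(Z)\le m\|Z\|_F$ and $h(Z)\le\sum_e|Z_e|$.

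**Lemma 4.** *There are $\eta,c_1>0$, depending on $B$ but not on $\varepsilon$, such that $h(UV)\ge c_1m^2\sqrt n$ with probability at least $1-Ce^{-cm}$.*

*Proof.* **Step 1: $U$ is far from low rank.** We show that, for small $\eta\le1/72$,

$$
\|Q_1U\|_F^2\ge\eta mN \tag{10}
$$

with probability at least $1-e^{-cmN}$.

If (10) fails, then $U$ is within Frobenius distance $\sqrt{\eta mN}$ of a product $O_1O_2$. Here $O_1$ is $m\times2r$ with $\|O_1\|\le1$, and $O_2$ is $2r\times N$ with $\|O_2\|_F\le\sqrt{mN}$. Cover these two balls at relative precision $\sqrt\eta$. This takes at most $(3/\sqrt\eta)^{4\eta mN}$ pairs, and $U$ is within $3\sqrt{\eta mN}$ of the product of one pair. Rounding that product to a $0/1$ matrix recovers all but at most $36\eta mN$ entries of $U$.

So (10) can fail only if $U$ lies in a fixed set of at most $e^{\chi(\eta)mN}$ matrices, where $\chi(\eta)\to0$ as $\eta\to0$. By the chain rule, each value of $U$ has probability at most $\sigma(4B)^{mN}$. Choosing $\eta$ small proves the claim.

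From now on, condition on all edges outside $V$, and assume (10). This fixes $U$ and $\mathcal W$.

**Step 2: a Gaussian lower bound.** Let $g$ be a standard Gaussian $N\times m$ matrix, and put $Z=Q_1UgQ_2/\sqrt n$. By (9), the linear map $g\mapsto Z$ has norm at most $\eta^{-1/2}$ between Frobenius norms. By (10) and $\operatorname{tr}Q_2\ge m/2$,

$$
\eta m^2/4\le\mathbb E\|Z\|_F^2\le m^2 .
$$

Also $Z$ has the law of $(Q_1UU^\top Q_1/n)^{1/2}\tilde gQ_2$, with $\tilde g$ a standard Gaussian $m\times m$ matrix. Hence $\mathbb E\|Z\|\le2\sqrt{m/\eta}$. For $R\ge4/\sqrt\eta$, Markov's inequality and Lemma 9(a) give

$$
p:=\mathrm P\{Z\in R\mathcal W\}\ge\tfrac12\big(1-2e^{-\eta R^2/2}\big)^{m^2}.
$$

Let $\mathfrak d$ be the Frobenius distance from $Z$ to $R\mathcal W$. It is $\eta^{-1/2}$-Lipschitz in $g$, and it vanishes with probability $p$. Lemma 9(b) gives

$$
\mathbb E\mathfrak d^2\le\eta^{-1}\big(1+2\log(1/p)\big)\le(\eta m/8)^2
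$$

once $R=R(\eta)$ and $m$ are large. Pairing $Z$ with its nearest point in $R\mathcal W$ shows that $Rh(Z)\ge\|Z\|_F^2-\mathfrak d\|Z\|_F$. By Cauchy–Schwarz,

$$
\mathbb E\,h(Ug)\ge c_2m^2\sqrt n,\qquad c_2:=\eta/(8R). \tag{11}
$$

**Step 3: making the entries of $V$ independent.** View $V$ as a vector $x\in\{0,1\}^{Nm}$. No triangle has all three edges in $V$. So the conditional law of $x$ is proportional to $\exp(b^\top x+x^\top\Lambda x/2)$, where $|b_e|\le4B$ and $\Lambda$ is symmetric with absolute row sums at most $2B$.

Put $\Lambda'=\Lambda+2B\,\mathrm{Id}$, so that $0\preceq\Lambda'\preceq4B\,\mathrm{Id}$. Let $y=\Lambda'^{1/2}x+g'$, with $g'$ an independent standard Gaussian vector. Use $x_e^2=x_e$ and complete the square. Given $y$, the entries of $x$ are then independent, with log-odds vector

$$
\zeta=b-B\mathbf 1+\Lambda'^{1/2}y .
$$

With probability at least $1-e^{-Nm/2}$, we have $\|g'\|\le2\sqrt{Nm}$, and hence $\|\zeta\|\le13B\sqrt{Nm}$. Condition on a value of $y$ for which this bound on $\zeta$ holds. For any $T>0$, at most a fraction $(13B/T)^2$ of the entries have $|\zeta_e|>T$.

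**Step 4: comparison with the Gaussian.** Let $V'$ be an independent copy of $V$ under this conditional law. Let $\xi$ be a matrix of independent uniform signs, and put $w_e=\mathbb E|V_e-V'_e|=2\sigma'(\zeta_e)$. By symmetrization and Jensen's inequality,

$$
2\,\mathbb Eh(UV)\ge\mathbb Eh\big(U(\xi\circ|V-V'|)\big)\ge\mathbb Eh\big(U(\xi\circ w)\big).
$$

The last expression is convex and even in each $w_e$, so it is nondecreasing in each $|w_e|$. Define $g^\circ_e=g_e\mathbb 1\{|\zeta_e|\le T,\ |g_e|\le T\}$. Since $|g^\circ_e|\le Tw_e/(2\sigma'(T))$, we obtain

$$
\mathbb Eh(UV)\ge\frac{\sigma'(T)}T\,\mathbb Eh(Ug^\circ).
$$

The entries of $g-g^\circ$ are independent and centered, and each column of $U$ has squared norm at most $m$. Hence

$$
\mathbb Eh\big(U(g-g^\circ)\big)\le m^2\sqrt N\,\Big((13B/T)^2+\mathbb E\big[g_e^2\mathbb 1\{|g_e|>T\}\big]\Big)^{1/2}.
$$

For large $T=T(B)$, this is at most $c_2m^2\sqrt n/2$. By (11), $\mathbb Eh(UV)\ge2c_1m^2\sqrt n$, where $c_1=c_2\sigma'(T)/(4T)$.

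Changing one entry of $V$ changes $h(UV)$ by at most $m$. By the bounded differences inequality, $h(UV)<c_1m^2\sqrt n$ has conditional probability at most $e^{-2c_1^2m}$. ∎

Now fix $\varepsilon=\min\{1/(4B),\,c_1^2\eta/16\}$. On the event of Lemma 4, equations (2) and (9) give

$$
\langle X,F\rangle\ge\frac{c_1m^2\sqrt n-2m^2\sqrt{m/\eta}}n\ge cn^{3/2}. \tag{12}
$$

### Complete the Proof

Work on the events of Lemmas 2 and 4. Put $M=\hat\Gamma-\Gamma$ and $\Delta=\hat L-L=M+(\hat t-\theta)X$.

For $y\in\{0,1\}$, we have $\partial_x\psi(y,x)=-e^{-(2y-1)x}$, and $\partial_x^2\psi$ is bounded on $[-4B,4B]$. Since $\|F\|_\infty\le1$,

$$
\langle\psi(Y,\hat L),F\rangle=\langle\Psi,F\rangle-\langle\Delta,F\rangle-\langle E',\Delta\rangle+O(\|\Delta\|_F^2).
$$

Substituting this in (4) cancels the term $(\hat t-\theta)\langle X,F\rangle$:

$$
(\tilde\theta-\theta)\langle X,F\rangle=\langle\Psi,F\rangle-\langle M,F\rangle-\langle E',\Delta\rangle+O(\|\Delta\|_F^2).
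$$

By Lemmas 2 and 3, every term on the right other than $\langle M,F\rangle$ is $O(n(k+u))$. For that term, (2) and (9) give $\|Q_1XQ_2\|_F\le3\sqrt{n/\eta}$. Hence $\|Q_1MQ_2\|_F\le\|\Delta\|_F+C\sqrt n$. By Lemmas 7 and 3,

$$
|\langle M,F\rangle|\le\sqrt n\,\|Q_1MQ_2\|_*\le\|Q_1MQ_2\|_F^2+n\rho(M)\le Cn(k+u).
$$

Divide by (12), and note that $|\hat\theta-\theta|\le|\tilde\theta-\theta|$. This proves the tail bound. Integrating it and using $|\hat\theta-\theta|\le2B$ proves the bound in expectation. ∎

## C Proof of Theorem 2

We use Le Cam's method. Suppose two priors on the parameter class have $\theta=0$ and $\theta=\delta$, and their mixtures are at total variation distance at most $1/2$. Then the minimax risk is at least $\delta/8$.

### Reparametrize the Model

Let $S_{ij}=2A_{ij}-1$ for $i\ne j$, let $S_{ii}=0$, and put $v=S\mathbf 1$. Expanding the product of the three edge indicators of a triangle gives

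$$
8N_\triangle=(n-2)\sum_{i<j}S_{ij}+\tfrac12\|v\|^2+\tfrac16\operatorname{tr}S^3+\text{const}.
$$

For $\delta\in[0,1]$ and symmetric $G$, let $\mathrm Q_{\delta,G}$ denote model (1) with $\theta=\delta$, $\gamma=0$ and $H=2G-\frac{\delta(n-2)}{4n}\mathbf 1\mathbf 1^\top$. Then

$$
\mathrm Q_{\delta,G}(S)\propto\exp\Big\{\sum_{i<j}G_{ij}S_{ij}+\frac{\delta\|v\|^2}{16n}+\frac{\delta\operatorname{tr}S^3}{48n}\Big\}. \tag{13}
$$

Let $G^{\rm o}$ be $G$ with its diagonal set to zero. Call $G$ *admissible* if

$$
\|G^{\rm o}\|_\infty\le\tfrac14,\qquad\|G^{\rm o}\|\le\sqrt n,\qquad\sum_{i\ne j}G_{ij}^6\le n .
$$

An admissible $G$ gives parameters satisfying Assumption 1.

The conditional mean of $S_{ij}$, given the other edges, is $\tanh(G_{ij}+\Theta_{ij})$, where

$$
\Theta=\frac\delta{8n}\big(S^2+v\mathbf 1^\top+\mathbf 1v^\top-2S\big)^{\rm o},\qquad\|\Theta\|_F\le\frac\delta2\|S\|. \tag{14}
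$$

The inequality holds because each of the four matrices in parentheses has Frobenius norm at most $n\|S\|$.

**Lemma 5.** *There is an absolute $K_0\ge1$ such that $\mathrm Q_{\delta,G}\{\|S\|>K_0\sqrt n\}\le2e^{-n}$ for every admissible $G$ and every $\delta\in[0,1]$.*

*Proof.* Flipping an edge changes the log-odds of at most $2(n-2)$ other edges, each by at most $\delta/n$. So Lemma 8 applies to the whole graph. Let $\Xi=S-\tanh(G^{\rm o}+\Theta)$. The argument for (6), followed by the same net argument, gives $\|\Xi\|\le C\sqrt n$ with probability at least $1-2e^{-n}$. Since $\tanh$ is 1-Lipschitz and $|\tanh x-x|\le|x|^3/3$,

$$
\|S\|\le\|\Xi\|+\|G^{\rm o}\|+\tfrac13\sqrt n+\|\Theta\|_F\le C\sqrt n+\tfrac12\|S\| .\qquad∎
$$

### The Term $n^{-1/2}$

Let $\delta=c_0/\sqrt n$, and let $\mathrm Q'(S)\propto\exp\{\delta\|v\|^2/(16n)\}$. This law is invariant under $S\mapsto-S$, so $\operatorname{tr}S^3$ has mean zero under it. The entry $(S^2)_{ij}$ does not depend on $S_{ij}$. By Jensen's inequality, (14) and Lemma 5, with expectations under $\mathrm Q_{\delta,0}$,

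$$
\mathrm{KL}(\mathrm Q_{\delta,0}\,\|\,\mathrm Q')\le\frac{\delta\,\mathbb E\operatorname{tr}S^3}{48n}
=\frac{\delta\,\mathbb E\langle\tanh\Theta,S^2\rangle}{48n}\le\frac{\delta^2\,\mathbb E\|S\|^2}{96}\le Cc_0^2 .
$$

The law $\mathrm Q'$ is the marginal of the joint law on $(S,\alpha)$ proportional to $\exp\{\alpha^\top v-4n\|\alpha\|^2/\delta\}$, where $\alpha\in\mathbb R^n$. Given $\alpha$, the graph has law $\mathrm Q_{0,G}$ with $G=\alpha\mathbf 1^\top+\mathbf 1\alpha^\top$, which has rank at most two. Given $S$,

$$
\alpha\sim\mathcal N\Big(\frac{\delta v}{8n},\ \frac\delta{8n}\mathrm{Id}\Big). \tag{15}
$$

So $\max_i|\alpha_i|\le1/8$ with probability $1-o(1)$. The marginal law of $\alpha$, conditioned on this event, is a valid prior whose mixture is within $o(1)$ of $\mathrm Q'$. For small $c_0$, Pinsker's inequality and Le Cam's method give the lower bound $c/\sqrt n$.

### Match the Power Sums

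**Lemma 6.** *Let $D\ge5$ be odd and let $q\ge4D^2$ be an integer. There are $x^{(0)},x^{(1)}\in[-1,1]^q$ whose power sums $p^{(b)}_l=\sum_a(x^{(b)}_a)^l$ satisfy*

$$
p_l^{(0)}=p_l^{(1)}\ \ (4\le l\le D),\qquad p_3^{(0)}-p_3^{(1)}=\frac q{24D^3},\qquad|p_l^{(b)}|\le\frac q{2D^3}+2D^2\ \ (l\ge3).
$$

*Proof.* Let $f$ be a polynomial of degree at most $4D$, bounded by one on $[-1,1]$. The first and third derivatives of $f(\sin\phi)$ at zero are $f'(0)$ and $f'''(0)-f'(0)$. Bernstein's inequality for trigonometric polynomials gives $|f'''(0)|/6\le12D^3$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega'$ on $[-1,1]$, of total variation at most $12D^3$, such that $\int f\,d\omega'=f'''(0)/6$ for every polynomial of degree at most $4D$. Put

$$
\omega(dx)=\Big(\frac{\sin(D\arcsin x)}{Dx}\Big)^3\omega'(dx).
$$

The multiplier is a polynomial of degree $3(D-1)$. It equals one at zero and is bounded in absolute value by $\min\{1,|Dx|^{-3}\}$. Hence

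$$
\int x^3d\omega=1,\quad\int x^ld\omega=0\ \ (4\le l\le D),\quad\int d|\omega|\le12D^3,\quad\int|x|^3d|\omega|\le12 .
$$

Let $\omega_0,\omega_1$ be the positive and negative parts of $\omega$. Let $\varpi$ be the arcsine law on $[-1,1]$, and put $\beta=2D^2/q\le1/2$. Complete $\omega_b/(24D^3)+\beta\varpi$ to a probability measure $\pi_b$ by adding an atom at zero.

A nonnegative polynomial $f$ of degree at most $D$ satisfies $\sup f\le(2D+1)\int f\,d\varpi$. Indeed, every Fourier coefficient of $f(\cos\phi)$ is bounded by its mean. Apply this to $f-\inf f$, where $f$ has mean zero under $\pi_b$. The constant in Lemma 10 then satisfies $\mathcal K+1\le(2D+1)/\beta$.

Since $(D-1)(2D+1)/\beta<q$, Lemma 10 gives points with $p_l^{(b)}=q\int x^ld\pi_b$ for all $l\le D$. This proves the two identities, and the bound for $l=3,4$. For $l>4$, use $|p_l^{(b)}|\le p_4^{(b)}$. ∎

### The Term $k/(\sqrt n\log^3n)$

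Let $D$ be the smallest odd integer exceeding $3\log n$. If $k-2<4D^2$, the bound $c/\sqrt n$ already suffices. Otherwise, put $q=\min\{k-2,\lfloor\sqrt nD^3\rfloor\}$ and take $x^{(0)},x^{(1)}$ from Lemma 6. Then $|p^{(b)}_l|\le\sqrt n$ for all $l\ge3$.

Fix a small absolute $\tau\le1/(4K_0)$, and set

$$
\delta=\frac{\tau^3q}{3D^3\sqrt n}\le\tau^3 .
$$

Take as reference law independent vectors $g_1,\dots,g_q\sim\mathcal N(0,\mathrm{Id}_n)$ and $\alpha\sim\mathcal N(0,\frac\delta{8n}\mathrm{Id}_n)$. For $b\in\{0,1\}$, define

$$
G=\frac\tau{\sqrt n}\sum_{a=1}^qx_a^{(b)}g_ag_a^\top+(1-b)(\alpha\mathbf 1^\top+\mathbf 1\alpha^\top).
$$

The matrix $H$ of $\mathrm Q_{b\delta,G}$ has rank at most $q+2\le k$. Let $\nu_b$ be the joint law of $(S,g,\alpha)$ whose density, relative to counting measure times the reference law, is proportional to

$$
\mathbb 1\{\|S\|\le K_0\sqrt n\}\exp\Big\{\sum_{i<j}G_{ij}S_{ij}+\frac{b\delta\|v\|^2}{16n}+\frac{b\delta\operatorname{tr}S^3}{48n}\Big\}.
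$$

**The two graph marginals are close.** Integrating out $g_a$ gives $\det(\mathrm{Id}-\tau x_a^{(b)}S/\sqrt n)^{-1/2}$, which is finite because $\tau K_0\le1/4$. When $b=0$, integrating out $\alpha$ gives $\exp\{\delta\|v\|^2/(16n)\}$. So on $\{\|S\|\le K_0\sqrt n\}$,

$$
\log\nu_b(S)=\text{const}_b+\frac{\delta\|v\|^2}{16n}+\frac{b\delta\operatorname{tr}S^3}{48n}+\sum_{l\ge1}\frac{\tau^lp_l^{(b)}}{2l}\operatorname{tr}\Big(\frac S{\sqrt n}\Big)^l .
$$

Compare $b=0$ with $b=1$ term by term.

- The terms $l=1,2$ are constant, since $\operatorname{tr}S=0$ and $\operatorname{tr}S^2=n(n-1)$.
- The total coefficients of $\operatorname{tr}S^3$ agree, by the choice of $\delta$.
- The terms $4\le l\le D$ agree, by Lemma 6.
- The terms $l>D$ sum to at most $qn4^{-D}=o(1)$ in absolute value.

Hence the two marginals are at total variation distance $o(1)$.

**The matrix $G$ is admissible with probability $1-o(1)$.** Condition on $S$. The $g_a$ are then independent centered Gaussian vectors, with covariances $(\mathrm{Id}-\tau x_a^{(b)}S/\sqrt n)^{-1}\preceq\frac43\mathrm{Id}$. The first term of $G$ therefore has mean

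$$
\frac1{\sqrt n}\sum_{l\ge1}\tau^lp_l^{(b)}\Big(\frac S{\sqrt n}\Big)^{l-1}.
$$

The term $l=1$ is diagonal. The term $l=2$ has entries at most $q/n\le n^{-1/5}$ in absolute value. The terms $l\ge3$ sum to a matrix $R$ with $\|R\|\le\tau\sum_{l\ge3}4^{1-l}\le\tau$.

Each entry of the first term of $G$ deviates from its mean by a sum of $q$ independent centered variables with subexponential norm at most $C/\sqrt n$. By Bernstein's tail inequality, the deviation exceeds $n^{-1/5}$ with probability at most $2\exp(-cn^{1/10}/D^3)$. A union bound covers all entries.

When $b=0$, the vector $\alpha$ has the law (15). So $\|\alpha\|\le\delta K_0/8+\sqrt\delta\le\tau$ with probability $1-o(1)$.

Put $R'=R+(1-b)(\alpha\mathbf 1^\top+\mathbf 1\alpha^\top)$. With probability $1-o(1)$, we have shown that

$$
\max_{i\ne j}|G_{ij}-R'_{ij}|\le2n^{-1/5},\qquad\|R'\|_\infty\le3\tau,\qquad\|R'\|_F\le3\tau\sqrt n .
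$$

For small $\tau$, these bounds give $\|G^{\rm o}\|_\infty\le1/4$ and $\sum_{i\ne j}G_{ij}^6\le C\tau^6n+Cn^{4/5}\le n$.

Finally, $q\le n$, so a net argument gives $\|[g_1,\dots,g_q]\|\le C\sqrt n$ with probability $1-o(1)$. Then $\|G^{\rm o}\|\le2\|G\|\le C\tau\sqrt n\le\sqrt n$. All these estimates are uniform in $S$.

**The priors.** Take as prior the law of $G$ under $\nu_b$, conditioned on admissibility. Under $\nu_b$, the law of $S$ given $G$ is $\mathrm Q_{b\delta,G}$ conditioned on $\|S\|\le K_0\sqrt n$. By Lemma 5, the mixture of the unconditioned laws $\mathrm Q_{b\delta,G}$ over this prior is within $o(1)$ of the graph marginal of $\nu_b$.

The two mixtures are therefore within $o(1)$ of each other. The minimax risk is at least

$$
\frac\delta8\ge c\min\Big\{1,\frac k{\sqrt n\log^3n}\Big\}.
$$

Together with the bound $c/\sqrt n$, this proves Theorem 2. ∎

## D Proof of Corollary 1

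Let $M=(f(z_i,z_j))_{i,j}$, so that $\rho(H)\le2+\rho(M)$. In each case we bound $\rho(M)$ and apply Theorem 1.

(a) Here $\operatorname{rank}M\le k$.

(b) Divide $[0,1]^d$ into $j^d$ equal cubes. On each cube, replace $f$ by its Taylor polynomial in the first argument. This gives a matrix of rank $O(j^d)$ with entrywise error $O(j^{-s})$. Hence $\sum_{i>a}s_i(M)^2=O(n^2a^{-2s/d})$ for all $a\ge1$.

Since $s>d/2$, Cauchy–Schwarz on dyadic blocks gives $\sum_{i>a}s_i(M)=O(na^{1/2-s/d})$. Taking $a=\lceil n^{d/(2s+d)}\rceil$ gives $\rho(M)=O(n^{d/(2s+d)})$.

(c) By Mercer's theorem, the expansion of a continuous positive semidefinite kernel on the cube converges uniformly. After $a$ terms, the remainder of $M$ is positive semidefinite with trace at most $n\epsilon_a$, where $\epsilon_a\to0$. So $\rho(M)\le a+\epsilon_a\sqrt n$ for every $a$, and $\rho(M)=o(\sqrt n)$.

For the distance, use Lévy's positive semidefinite kernel $\|z\|+\|z'\|-\|z-z'\|$. It differs from $-\|z-z'\|$ by a kernel of rank two. ∎

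## E Auxiliary Lemmas

**Lemma 7.** *For every matrix $M$:*

*(a) $M=M_1+M_2$, with $\operatorname{rank}M_1\le\rho(M)$, $\|M_2\|_*\le\sqrt n\rho(M)$ and $\|M_2\|_F^2\le n\rho(M)$.*

*(b) $\rho(M)=\min\{\operatorname{rank}M_1+\|M_2\|_*/\sqrt n:\ M=M_1+M_2\}$. In particular, $\rho$ is subadditive, and it does not increase under multiplication by orthogonal projections or passage to a submatrix.*

*(c) $\sqrt n\|M\|_*\le\|M\|_F^2+n\rho(M)$.*

*Proof.* Split the singular value decomposition at $\sqrt n$. This proves (a) and attains the value $\rho(M)$ in (b). Conversely, if $\operatorname{rank}M_1=j$, then $s_{i+j}(M)\le s_i(M_2)$, which completes (b). For (c), sum the inequality $\sqrt n\,s\le s^2+n\min\{1,s/\sqrt n\}$ over the singular values. ∎

The remaining lemmas are published results.

**Lemma 8** (Külske, 2003). *Let $x$ be a finite random vector of zeros and ones with full support. Suppose that flipping $x_f$ changes $\mathrm P(x_e=1\mid x_{-e})$ by at most $a_{ef}$, and that all row and column sums of $(a_{ef})$ are at most $1/2$. If flipping $x_e$ changes $\varphi(x)$ by at most $c_e$, then for an absolute $c>0$,*

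$$
\mathrm P\{|\varphi-\mathbb E\varphi|\ge t\}\le2\exp\Big(-ct^2\Big/\sum_ec_e^2\Big).
$$

**Lemma 9.** *(a) (Royen, 2014.) If $Z$ is a centered Gaussian vector and $\mathcal C_1,\dots,\mathcal C_j$ are closed convex sets symmetric about the origin, then $\mathrm P\{Z\in\bigcap_i\mathcal C_i\}\ge\prod_i\mathrm P\{Z\in\mathcal C_i\}$.*

*(b) (Gaussian concentration.) If $\varphi$ is an $a$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}\varphi\le a^2$ and $\mathrm P\{\varphi\le\mathbb E\varphi-t\}\le e^{-t^2/(2a^2)}$ for $t\ge0$.*

**Lemma 10** (Kane, 2015, Theorem 4, for polynomials on an interval). *Let $\pi$ be a probability measure on $[-1,1]$, and let $D\ge1$. Let $\mathcal K$ be the supremum of $\sup f/|\inf f|$ over nonzero polynomials $f$ of degree at most $D$ with $\int f\,d\pi=0$. For every integer $q>(D-1)(\mathcal K+1)$, there are $x_1,\dots,x_q\in[-1,1]$ such that $q^{-1}\sum_af(x_a)=\int f\,d\pi$ for every polynomial $f$ of degree at most $D$.*
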